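# Resolution and power in local variable selection: a lower bound for Gaussian priors, attained by cut splines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Orthogonal cut splines protect local tests of a covariate effect against false positives, but they lose power as knots are added. We ask whether another basis or a smoothing prior can do better. We study one covariate with an $s$-Hölder effect, $s\ge0$, and $n$ observations with independent Gaussian errors on a balanced grid in $[0,1]^d$. Bayes factors compare a single prior with the local nulls on all boxes formed from $m$ intervals per axis. For every Gaussian prior, and any null priors and prior odds, the smallest average effect detectable with small error probabilities is at least of order
$$\min\{m^{d/4}n^{-1/2},\ n^{-(2s+1)/(4s+2+d)}\}.$$
Suitably tuned cut splines attain this rate, whereas the information limit is $n^{-1/2}$. The bound persists, up to a factor $L^{-12}$, for mixtures of $L$ Gaussian priors and error probabilities at most $1/(2500L)$. Default model averaging of degree-0 cut splines over dyadic resolutions also loses a power of $n$ when $m$ grows polynomially. A prior with random cuts attains $(\log n/n)^{1/2}$.

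*Keywords:* local null testing, Bayes factor, Gaussian process prior, cut splines, detection boundary

---

In local variable selection one asks where, along coordinates $z$, a covariate $x$ affects an outcome $y$. The question usually arises at several scales. An analyst may want to locate the age at which a salary gap opens, and also to establish that a small gap exists over a span of decades. It is appealing to answer all such questions from one fitted model.

Rossell, Seung, Saez and Guindani (2024), henceforth RSSG, observed that smooth bases carry an effect into nearby regions where it is absent. They cut the basis at the knots to stop this, and proved Bayes factor rates and selection consistency for a given cut basis. They also noted that too many knots reduce power. Their framework offers two possible remedies: a prior that smooths neighbouring coefficients, and averaging over resolutions. This leaves open how much could be gained by the best basis and prior.

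We give three answers, in a balanced Gaussian design. First, we find the optimal detection rate over all Gaussian priors and show that cut splines with independent coefficients attain it. Hence smoothing cannot improve the rate without restoring the false positives. Second, mixing a few Gaussian priors does not help, and the default dyadic multi-resolution analysis retains a polynomial loss. Third, a prior that can cut along any box removes the loss, up to a logarithm.

Lower bounds for Gaussian priors have mostly concerned estimation. Castillo (2008) bounded contraction rates for given priors. Agapiou and Wang (2021) and Giordano, Ray and Schmidt-Hieber (2022) proved that all Gaussian priors are suboptimal over spatially inhomogeneous and compositional classes, respectively. Ročková and Rousseau (2021) showed that some hierarchical Gaussian priors do not adapt locally. In testing, Mukhopadhyay and Bhattacharya (2018) studied Gaussian process Bayes factors for selecting whole covariates, and Spector and Janson (2022) proposed resolution-adaptive posterior summaries. We know of no earlier lower bound for local null tests that covers all bases and prior covariances.

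That a $\chi^2$ test with $q$ degrees of freedom loses a factor $q^{1/4}$ is classical (Ingster and Suslina, 2003). In our problem this loss is not information-theoretic, because a separate average for each box avoids it, as in multiscale testing (Dümbgen and Spokoiny, 2001). It comes from making one model serve all boxes, a requirement similar in spirit to the plug-in property of Bickel and Ritov (2003).

The main tool is an uncertainty principle. A positive quadratic form that transmits little across any knot must have many degrees of freedom. No stationarity or local support is assumed. A second argument reduces mixtures to this case.

Throughout, $c$ and $C$ are positive constants that depend only on $(d,s)$ and may change between lines. The volume of a box $R$ is $|R|$, its indicator is $1_R$, and $\|\cdot\|_F$ is the Frobenius norm.

## 1. Local null tests from a single model

### 1.1. Model and posterior odds

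Let $2\le m\le N$ be powers of two, and let $\mathcal Z=\{(j-1/2)/N:j=1,\ldots,N\}^d$. We observe $M\ge2$ individuals on this grid:
$$y_i(z)=f_0(z)+x_i\beta(z)+\varepsilon_i(z),\qquad \sum_i x_i=0,\quad \sum_i x_i^2=M.$$
The errors are independent $N(0,1)$ and the sample size is $n=MN^d$. A comparison of two equally sized groups has $x_i=\pm1$. A common grid and a centred covariate are also the conditions of RSSG's Lemma 2.

Put $\langle u,v\rangle=N^{-d}\sum_{z\in\mathcal Z}u(z)\overline{v(z)}$, with norm $\|\cdot\|$. Projections and covariance operators refer to this inner product. Then
$$Y=n^{1/2}M^{-1}\sum_i x_iy_i=n^{1/2}\beta+\xi,$$
where $\xi$ is standard Gaussian. The likelihood is a function of $f_0$ times
$$\mathcal L(\beta)=\exp\{n^{1/2}\langle\beta,Y\rangle-n\|\beta\|^2/2\}.$$
We give the baseline the same independent prior under all hypotheses, so it cancels from the Bayes factors.

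Let $\mathcal B$ be the set of closed boxes in $[0,1]^d$ with positive volume and with endpoints at multiples of $1/m$. No grid point lies on a face, $\|1_R\|^2=|R|$, and $|\mathcal B|\le n^2$. The local null for $R\in\mathcal B$ states that $\beta=0$ on $R$.

A *procedure* consists of one prior $\Pi$ on $\mathbb R^{\mathcal Z}$ and, for each $R$, prior odds $\kappa_R>0$ and a prior $\Pi_R$ on vectors that vanish on $R$. It reports
$$O_R=\kappa_R\,\frac{\int\mathcal L\,d\Pi}{\int\mathcal L\,d\Pi_R}.$$
All ingredients may depend on the design, on $m$, on the smoothness and on the error level. The one restriction is that $\Pi$ does not depend on $R$. Since the denominator involves only data outside $R$,
$$\log O_R=F(Y)-t_R(Y|_{R^c}),\qquad F(Y)=\log\int\mathcal L\,d\Pi. \tag{1}$$

The Bayes factor between a full spline model and the submodel that drops the regions in $R$ has this form. If $\Pi$ gives the local null positive probability and $\Pi_R$ is the conditional prior, then $O_R$ is inversely proportional to the posterior probability of that null.

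### 1.2. The detection boundary

For $s>0$ let $r=\lceil s\rceil-1$. The class $\mathcal H^s$ contains the real functions on $[0,1]^d$ whose partial derivatives of order at most $r$ are bounded by 1, and whose derivatives of order $r$ are $(s-r)$-Hölder with constant 1. For $s=0$ we put $r=0$ and take all continuous functions bounded by 1.

**Definition 1.** A procedure is *$(\theta,\alpha)$-reliable* if, for all $R\in\mathcal B$ and $\beta\in\mathcal H^s$:

- (R1) $P_\beta(O_R>1/3)\le\alpha$ whenever $\beta=0$ on $R$;
- (R2) $P_\beta(O_R<3)\le\alpha$ whenever $|\langle\beta,1_R\rangle|\ge\theta|R|^{1/2}$.

For a box of fixed volume, $\theta$ is proportional to the average effect that must be detected. If $\alpha\le1/10$, reliability implies
$$\theta\ge n^{-1/2}, \tag{2}$$
because the laws under $\beta\equiv0$ and $\beta\equiv\theta$ are at total variation distance at most $n^{1/2}\theta/2$. For fixed $\alpha$, the test based on $Z_R=\langle Y,1_R\rangle/|R|^{1/2}$ separates the two hypotheses at this order.

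Let $k$ be the largest power of two not exceeding $\min\{m,n^{2/(4s+2+d)}\}$. Define
$$h=1/k,\qquad \rho=k^{d/4}n^{-1/2}\asymp\min\{m^{d/4}n^{-1/2},\ n^{-(2s+1)/(4s+2+d)}\}.$$
The choice of $k$ gives
$$\rho^2=h^{-d/2}/n\le h^{2s+1}. \tag{3}$$

## 2. Theoretical results

### 2.1. Gaussian priors and their mixtures

The rate has a simple interpretation. A model that pools information over a distance $h$ lets a neighbouring effect contribute a squared norm $h^{2s+1}$ to the test of a null box. It also has about $h^{-d}$ degrees of freedom, which produce fluctuations of size $h^{-d/2}/n$. Theorem 1 shows that no choice of covariance escapes this balance. Part (ii) shows that, with the usual nested priors, the loss occurs even for a constant effect.

**Theorem 1.**

*(i) Let $\Pi$ be a mixture of $L\ge1$ Gaussian distributions with arbitrary means and covariances, possibly singular. Let the null priors and prior odds be arbitrary. If the procedure is $(\theta,\alpha)$-reliable with $\alpha\le1/(2500L)$, then*
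$$\theta\ge cL^{-12}\rho.$$
*This holds even if reliability is required only for boxes of volume at least $cL^{-23}$.*

*(ii) Let $\Pi=N(0,V)$ and $\Pi_R=N(0,V_R)$ with $V_R\preceq V$, and let $\alpha<1/100$ and $\theta>0$. Suppose that, for every box of volume at least $1/2$, (R1) holds and $P_\beta(O_R<3)\le\alpha$ at the single effect $\beta\equiv\theta$. Then $\theta\ge c\rho$.*

The case $L=1$ includes any spline or wavelet basis with a Gaussian coefficient prior, and any Gaussian process. For fixed $L$ only boxes of non-vanishing volume are involved, so the loss is not due to a shortage of observations in the box.

The condition $V_R\preceq V$ holds when the null prior is obtained by conditioning coefficients to be zero. This is so for both the Normal shrinkage and the ICAR+ priors of RSSG. The proof of (ii) also covers likelihood ratio tests in any linear space of functions, with arbitrary critical values.

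### 2.2. Cut splines

Divide $[0,1]^d$ into $k^d$ equal cubes. On each, take an orthonormal basis of the polynomials of degree at most $r$, restricted to the grid. Let $\Pi$ give all coefficients independent $N(0,1)$ priors. Let $\Pi_R$ set to zero the coefficients of every cube that shares a grid point with $R$. For $s\le1$ this is the degree-0 cut basis of RSSG with their default coefficient prior.

**Theorem 2.** *For every $\alpha\in(0,1)$ there are prior odds for which this procedure is $(\theta,\alpha)$-reliable with $\theta=C\rho\{\log(4/\alpha)\}^{1/2}$.*

Thus $\rho$ is the exact order for Gaussian priors at any fixed $\alpha\le1/2500$. At $\alpha=1/n$, mixtures of $n^{o(1)}$ Gaussians can improve on cut splines by at most a factor $n^{o(1)}$.

There are two regimes. If $m\le n^{2/(4s+2+d)}$, it is optimal to cut at every knot, and the price is the fourth root of the number of regions. For larger $m$ it is optimal to cut more coarsely and to absorb the remaining leakage into the prior odds. With $d=1$, the second regime gives $n^{-1/3}$ for continuous effects and $n^{-3/7}$ for Lipschitz effects.

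### 2.3. Multi-resolution analysis

Averaging over inclusion patterns produces too many components for Theorem 1 to be informative, so we treat it separately. Draw a resolution $\ell$ uniformly from $\{1,2,4,\ldots,m\}$. Select among the $\ell^d$ equal cubes using the Beta-Binomial(1,1) prior. Give the selected cubes independent $N(0,\ell^d)$ constant effects, and the others zero. These are RSSG's default choices, applied to the local effects at dyadic resolutions.

**Proposition 1.** *If a procedure with this $\Pi$ is $(\theta,\alpha)$-reliable and $\alpha\le1/10$, then*
$$\theta\ge c\,\min\{m,(n/\log n)^{1/(d+2)}\}^{d/4}\,n^{-1/2}.$$

The exponent does not improve with $s$. One smooth trend outside the box forces a fine resolution everywhere, and a weak effect inside is then split among many coefficients.

### 2.4. A prior with random cuts

We now use a version of Matheron's dead leaves model (see Bordenave, Gousseau and Roueff, 2006). Start from the zero function and apply $j$ independent layers with probability $2^{-j-1}$, for $j\ge0$. Each layer draws a box uniformly from $\mathcal B$ and overwrites the function on it with a constant. The constant is 0 with probability $1/2$ and $N(0,1)$ otherwise. Let $\Pi_R$ be this prior conditioned on the local null.

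**Theorem 3.** *For every $\alpha\in(0,1)$ there are prior odds for which this procedure is $(\theta,\alpha)$-reliable with*
$$\theta=C\{\log(n/\alpha)/n\}^{1/2}.$$
*Moreover, (R1) and (R2) hold for all $\beta\in\mathbb R^{\mathcal Z}$, without smoothness or boundedness.*

This prior is itself a mixture of very many Gaussians, so Theorem 1(i) cannot hold without some dependence on $L$. In Theorems 2 and 3, replacing $\alpha$ by $\alpha/|\mathcal B|$ gives family-wise guarantees.

## 3. Discussion

In this design, the construction of RSSG has the best rate available to a Gaussian working model. A polynomial improvement requires a prior outside that class. Theorem 3 identifies a sufficient feature: one must be able to reset the effect on any box, leaving the rest unchanged, at a polynomial cost in prior probability.

Our lower bounds do not cover continuous hyperpriors, an unknown error variance or dependent errors. We have not optimized the exponent 12, and we do not know whether the condition $\alpha\le1/(2500L)$ can be made independent of $L$. It remains open whether polynomially many Gaussian components can match Theorem 3. We also do not address posterior computation under the random-cut prior.

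## Supplementary material

Sections 4 and 5 prove Theorem 1. Sections 6 to 8 prove the remaining results.

## 4. Auxiliary results for Theorem 1

For a real positive semidefinite operator $G$, write $G(u,v)=\langle Gu,v\rangle$, $G(u)=G(u,u)$ and $G_R=1_RG1_R$. Completing the square gives
$$\log\int\mathcal L\,dN(\mu,V)=\tfrac12G(Y)+\text{an affine function of }Y,\qquad G=nV(I+nV)^{-1}. \tag{4}$$

Lemma 1 converts error probabilities into inequalities between moments. Lemma 2 is the uncertainty principle. Lemmas 3 and 4 use these to find six effects on which a given quadratic statistic fails.

**Lemma 1.** *Let $T=\frac12G(\xi)+$ an affine function of $\xi$, where $\xi$ is standard Gaussian. If $P(T>t)<1/100$, then $t\ge ET+\|G\|_F/30$. If $P(T\le t)<1/100$, then $t<ET$.*

*Proof.* The claim is clear if $T$ is constant. Otherwise, after a rotation, the standardized variable is $Z=\sum_j\{a_j(\xi_j^2-1)+b_j\xi_j\}$ with $\sum_j(2a_j^2+b_j^2)=1$. Its fourth cumulant is $48\sum_j(a_j^4+a_j^2b_j^2)\le12$, so $EZ^4\le15$. Hölder's inequality gives $E|Z|\ge15^{-1/2}$, and then
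$$0.129<EZ_+\le1/20+15^{1/4}P(Z>1/20)^{3/4}.$$
Hence $P(Z>1/20)>1/100$, and the same holds for $-Z$. Both claims follow because $\mathrm{sd}(T)\ge\|G\|_F/\sqrt2$. ∎

For the next three lemmas, fix a closed dyadic cube $\Omega$ of side $a\ge8h$. Let $\mathcal U$ be the space of complex $C^{r+1}$ functions on $[0,1]^d$ that vanish outside $\Omega$. Define
$$\|u\|_h=\max_{|\nu|\le r+1}h^{|\nu|}\sup|\partial^\nu u|,\qquad \Lambda=\sup\{G(u):u\in\mathcal U,\ \|u\|_h\le1\}.$$
Leibniz's rule gives $\|uv\|_h\le C\|u\|_h\|v\|_h$. For $|\nu|=r$ we also have
$$|\partial^\nu u(z)-\partial^\nu u(z')|\le C\|u\|_h\,h^{-r}\min\{1,|z-z'|/h\}.$$
So there is $c_0=c_0(d,s)>0$ such that
$$u\text{ real and }\|u\|_h\le2c_0h^s\quad\Longrightarrow\quad u\in\mathcal H^s. \tag{5}$$

A *large part* of $\Omega$ is a box $\Omega\cap\{z_i\le t\}$ or $\Omega\cap\{z_i\ge t\}$, with $t\in h\mathbb Z$, whose volume is at least $|\Omega|/2$. Large parts belong to $\mathcal B$ and include $\Omega$.

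**Lemma 2.** *There is $\epsilon=\epsilon(d,s)\in(0,1/2]$ with the following property. Suppose that*
$$|G(u,v)|\le\epsilon\{G(u)+h\Lambda\} \tag{6}$$
*whenever $u,v\in\mathcal U$ are real, $\|u\|_h,\|v\|_h\le1$, $u$ is supported in a large part $R$, and $v$ vanishes on $R$. Then $\|G_\Omega\|_F\ge ch^{-d/2}\Lambda$.*

*Proof.* We show that modulation at frequencies well below $1/h$ barely changes $G(u)$. Until $\epsilon$ is chosen in Step 3, the constants do not depend on it. Since $G(u)=G(\Re u)+G(\Im u)$, inequality (6) extends to complex functions of bounded $\|\cdot\|_h$-norm, with $C\epsilon$ in place of $\epsilon$.

*Step 1: slices.* Take a smooth $\chi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{j\in\mathbb Z}\chi(\cdot-j)=1$. For $u\in\mathcal U$ with $\|u\|_h\le1$, put $u_j=\chi(z_1/h-j)u$ for $j=0,\ldots,1/h$. Bounded overlap gives $\|\sum_ja_ju_j\|_h\le C\max_j|a_j|$. With independent random signs $\sigma_j$, therefore,
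$$\sum_jG(u_j)=E\,G\Big(\sum_j\sigma_ju_j\Big)\le C\Lambda. \tag{7}$$

Let $|\omega|h\le1$ and $\tilde u=\sum_je^{\mathrm i\omega jh}u_j$. On the $j$th slice, $e^{\mathrm i\omega jh}-e^{\mathrm i\omega z_1}$ and its scaled derivatives are bounded by $|\omega|h$. Hence $\|\tilde u-e^{\mathrm i\omega z_1}u\|_h\le C|\omega|h$, and Cauchy–Schwarz gives
$$|G(\tilde u)-G(e^{\mathrm i\omega z_1}u)|\le C|\omega|h\Lambda.$$

*Step 2: interactions between slices.* We have
$$G(\tilde u)-G(u)=2\Re\sum_{j<j'}\{e^{\mathrm i\omega(j-j')h}-1\}G(u_j,u_{j'}).$$
By (7), the terms with $j'=j+1$ contribute at most $C|\omega|h\Lambda$. Let $j_0h$ be the midpoint of $\Omega$ in the first coordinate. We split the terms with $j'\ge j+2$ into three groups.

(a) For each $j\ge j_0-1$, the sum over $j'$ has the form $G(u_j,v_j)$ with $\|v_j\|_h\le C$. The function $u_j$ is supported in the large part $\Omega\cap\{z_1\le(j+1)h\}$, on which $v_j$ vanishes. By (6) and (7), the total is at most $C\epsilon\sum_j\{G(u_j)+h\Lambda\}\le C\epsilon\Lambda$.

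(b) For $j\le j_0-2$ and $j'\le j_0+1$, sum first over $j$ and use the large part $\Omega\cap\{z_1\ge(j'-1)h\}$. The same bound results.

(c) The remaining terms have $j\le j_0-2$ and $j'\ge j_0+2$. They sum to $G(\tilde u^-,\tilde u^+)-G(u^-,u^+)$, where the superscripts denote the partial sums over these two ranges. Applying (6) to the left half of $\Omega$ bounds each term by $C\epsilon\Lambda$.

By homogeneity, every $u\in\mathcal U$ satisfies
$$|G(e^{\mathrm i\omega z_1}u)-G(u)|\le C(\epsilon+|\omega|h)\Lambda\|u\|_h^2. \tag{8}$$
The same argument applies to each coordinate.

*Step 3: counting frequencies.* Choose $u$ with $\|u\|_h\le1$ and $G(u)\ge3\Lambda/4$. Let $e_p(z)=e^{2\pi\mathrm i p\cdot z}$, where $p\in\mathbb Z^d$ and $0\le p_i\le\epsilon/(2\pi h)$. Applying (8) once per coordinate gives $|G(ue_p)-G(u)|\le C_1\epsilon\Lambda$. Take $\epsilon=\min\{1/2,1/(4C_1)\}$, so that $G(ue_p)\ge\Lambda/2$.

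There are at least $\{\epsilon/(2\pi h)\}^d$ such $e_p$. They are orthonormal on the grid because $p_i<N$. Multiplication by $u$ is a contraction $T$, so
$$\|G_\Omega\|_F^2\ge\|T^*G_\Omega T\|_F^2\ge\sum_pG(ue_p)^2\ge ch^{-d}\Lambda^2.\qquad∎$$

Call $(R,w,b)$ *admissible* if $R$ is a large part of $\Omega$ and $w,b\in\mathcal U$ are real functions such that

- $\|w\|_h\le c_0h^s$ and $\|b\|_h\le c_0h^s$;
- $w$ is supported in $R$ and $|\langle w,1_R\rangle|\ge\theta|R|^{1/2}$;
- $b$ vanishes on $R$.

An admissible triple is a *witness* for $G$ if
$$G(w)\le2|G(w,b)|+\|G_R\|_F/(15n). \tag{9}$$

**Lemma 3.** *There is $c_1=c_1(d,s)>0$ such that, if $\theta\le c_1a^{d/2}\rho$, every positive semidefinite $G$ has a witness.*

*Proof.* Every side of a large part $R$ has length at least $4h$. Sum the products $\prod_i\chi(z_i/h-j_i)$ over the points $jh$, $j\in\mathbb Z^d$, in the interior of $R$. The result is supported in $R$ and equals 1 on at least a fraction $2^{-d}$ of its grid points. A multiple $w_R$ of it satisfies
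$$\langle w_R,1_R\rangle\ge\theta|R|^{1/2},\qquad \|w_R\|_h\le C\theta a^{-d/2}\le Cc_1\rho.$$
In particular, $G(w_R)\le Cc_1^2\rho^2\Lambda$.

Suppose that there is no witness, and take $u,v,R$ as in Lemma 2. Put $b=c_0h^sv$ and $w=\pm w_R+\epsilon c_0h^su$, with the sign matching that of $\langle u,1_R\rangle$. By (3), both $(R,w,b)$ and $(R,w_R,b)$ are admissible when $c_1$ is small. Since both violate (9),
$$2\epsilon c_0^2h^{2s}|G(u,v)|\le G(w)+G(w_R)\le2\epsilon^2c_0^2h^{2s}G(u)+3G(w_R).$$
By (3), the last term is at most $Cc_1^2h^{2s+1}\Lambda$. Thus (6) holds for small $c_1$.

The triple $(\Omega,w_\Omega,0)$ also violates (9). Lemma 2 then gives
$$Cc_1^2\rho^2\Lambda\ge G(w_\Omega)>\|G_\Omega\|_F/(15n)\ge c\rho^2\Lambda.$$
This is impossible for small $c_1$, including when $\Lambda=0$. ∎

**Lemma 4.** *Let $(R,w,b)$ be a witness for $G$. Observe $Y$ on $\Omega$, extended by zero, and let $q(Y)=\frac12G(Y)+\langle\psi,Y\rangle$ for any real $\psi$. Consider a test that rejects when $q(Y)>t$, where $t$ is any measurable function of $Y|_{\Omega\setminus R}$. Its error probabilities under the two nulls $\sigma b$ and the four alternatives $\sigma b\pm w$, for $\sigma=\pm1$, sum to at least $1/200$.*

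*Proof.* Suppose that the sum is smaller, and fix $\sigma$. Condition on $\xi'=\xi1_{\Omega\setminus R}$. Then $t$ takes the same value under $\sigma b$ and $\sigma b\pm w$. By Markov's inequality, the three conditional error probabilities sum to less than $1/100$ on a set of $\xi'$ with probability above $1/2$. By symmetry, this set contains some pair $\xi',-\xi'$.

Given $\xi'$, passing from $\sigma b$ to $\sigma b\pm w$ changes the mean of $q$ by
$$\tfrac n2G(w)\pm\{\sigma nG(w,b)+n^{1/2}\langle\psi,w\rangle+n^{1/2}G(w,\xi')\}.$$
By Lemma 1, both changes exceed $\|G_R\|_F/30$. Averaging over $\xi'$ and $-\xi'$ gives
$$\tfrac n2G(w)>|\sigma nG(w,b)+n^{1/2}\langle\psi,w\rangle|+\|G_R\|_F/30.$$
For one of the two values of $\sigma$, the absolute value is at least $n|G(w,b)|$. This contradicts (9). ∎

## 5. Proof of Theorem 1

### 5.1. Part (i)

We place random effects throughout the domain and find a cube whose data barely alter the posterior weights of the mixture components. On that cube the procedure is close to a single quadratic statistic, and Lemma 4 applies.

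We use the following case of Carbery and Wright (2001, Theorem 8). If $X$ has a log-concave density and $D$ is a nonzero polynomial of degree at most 2, then for every $\eta>0$,
$$P\big[|D(X)|\le\eta\{ED(X)^2\}^{1/2}\big]\le C\eta^{1/2}, \tag{10}$$
with an absolute constant $C$. Combining (10) with small influences is a device from the study of polynomial threshold functions (Diakonikolas et al., 2010).

By (4), $F=\log\sum_{l=1}^Le^{q_l}$, where $q_l(Y)$ is $\frac12G_l(Y)$ plus an affine function. Divide the domain into $J=a^{-d}$ equal dyadic cubes $\Omega_j$, with
$$C_2L^{23}\le J\le2^dC_2L^{23}.$$
The constant $C_2\ge2$ is chosen below. If $a<8h$, then $\rho\le CJ^{1/4}n^{-1/2}$, and (2) proves the claim. Otherwise it suffices to rule out $\theta\le c_1J^{-1/2}\rho$. Assume this inequality.

*Step 1: random effects.* By Lemma 3, each $G_l$ has a witness $(R_{jl},w_{jl},b_{jl})$ in each $\Omega_j$. Let
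$$\beta=\sum_{j,l}(U_{jl}b_{jl}+U'_{jl}w_{jl}),$$
where the coefficients are independent and uniform on $[-1/L,1/L]$. By (5), $\beta\in\mathcal H^s$.

A *pinning* of cube $j$ fixes $(U_{jl},U'_{jl})=(\sigma,\tau)$ for one $l$, with $\sigma=\pm1$ and $\tau\in\{0,\pm1\}$, and sets the cube's other coefficients to zero. After pinning we still have $\beta\in\mathcal H^s$. For the box $R_{jl}$, the effect falls under (R1) if $\tau=0$ and under (R2) otherwise.

*Step 2: a cube with little influence.* Let $X_j$ collect the coefficients and the noise in $\Omega_j$. Each difference $D=q_l(Y)-q_{l'}(Y)$ is a polynomial of degree at most 2 in $X=(X_1,\ldots,X_J)$. In its expansion in product orthonormal polynomials, every term involves at most two cubes. Hence
$$\sum_jE\{D-E(D\mid X_{-j})\}^2\le2ED^2.$$
Differences that vanish identically can be ignored. Divide by $ED^2$ and sum over the at most $L^2/2$ other pairs. This gives one $j$ such that, for all pairs and with $\bar D=E(D\mid X_{-j})$,
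$$E(D-\bar D)^2\le L^2J^{-1}ED^2\le2L^2J^{-1}E\bar D^2.$$
The second inequality uses $ED^2=E\bar D^2+E(D-\bar D)^2$ and $J\ge2L^2$. Fix this $j$.

Let $P^\circ$ denote the law under any one pinning of cube $j$. Writing $v_1,\ldots,v_{2L}$ for its coefficients, the orthonormal polynomials of degree at most 2 are
$$1,\qquad \sqrt3Lv_i,\qquad 3L^2v_iv_{i'}\ \ (i<i'),\qquad \tfrac{\sqrt5}2(3L^2v_i^2-1).$$
At a pinned value their squares sum to at most $CL^4$. Cauchy–Schwarz, with all other variables held fixed, yields
$$E^\circ(D-\bar D)^2\le CL^6J^{-1}E\bar D^2.$$
Pinning does not change the law of $\bar D$. By (10) and Markov's inequality,
$$P^\circ\{|D-\bar D|>|\bar D|/(2L)\}\le C\eta^{1/2}+CL^8/(J\eta^2).$$
Take $\eta$ to be a small multiple of $L^{-6}$, and then take $C_2$ large. The right side is then at most $1/(2500L^3)$. So, under each pinning, with probability at least $1-1/(2500L)$,
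$$|D-\bar D|\le|\bar D|/(2L)\quad\text{for all pairs.} \tag{11}$$

*Step 3: reduction to one component.* Put $\bar q_l=E(q_l\mid X_{-j})$. Let $l^*$ be the first index that maximizes $\bar q_l$, and let $\delta_l=\bar q_{l^*}-\bar q_l\ge0$. These quantities depend only on $X_{-j}$. On the event (11),
$$|e^{q_l-q_{l^*}}-e^{-\delta_l}|\le\frac{\delta_le^{-\delta_l/2}}{2L}\le\frac1{2L}.$$
The sums $\sum_le^{q_l-q_{l^*}}$ and $\sum_le^{-\delta_l}$ are both at least 1, so their logarithms differ by at most $1/2$. By (1),
$$|\log O_R-\{q_{l^*}(Y)-\tilde t_R\}|\le1/2,\qquad \tilde t_R=t_R(Y|_{R^c})-\log\sum_le^{-\delta_l}.$$

Choose $l$ with $P(l^*=l)\ge1/L$, and take $R=R_{jl}$. Consider the test that rejects when $q_{l^*}>\tilde t_R$. Since $1/2<\log3$, its error probability is at most $\alpha+1/(2500L)$ under each of the six pinnings associated with $l$. Conditional on $l^*=l$, these errors therefore sum to at most $12/2500<1/200$.

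The law of $X_{-j}$ is the same under all six pinnings. So some value of $X_{-j}$ has $l^*=l$ and conditional errors that sum to less than $1/200$. At that value, the test has the form in Lemma 4, with $G=G_l$ and $\Omega=\Omega_j$. This is a contradiction. All boxes used have volume at least $1/(2J)$. ∎

### 5.2. Part (ii)

If $k<8$, the argument for (2) proves the claim. Otherwise take $\Omega=[0,1]^d$, so that the constant function 1 belongs to $\mathcal U$ and $G(1)\le\Lambda$.

Fix a large part $R$. Let $G$ and $G^0$ be the operators in (4) for $V$ and $V_R$, and put $Q=G-G^0$. The map $V\mapsto I-(I+nV)^{-1}$ is monotone, so $0\preceq Q\preceq G$. Also, $G^0u=0$ when $u$ is supported in $R$.

We have $\log O_R=\frac12Q(Y)$ plus a constant. Apply Lemma 1 under $\beta\equiv\theta$ and under any $b\in\mathcal H^s$ that vanishes on $R$. This gives
$$Q(b)+\|Q\|_F/(15n)<\theta^2Q(1)\le\theta^2\Lambda. \tag{12}$$
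For $u,v$ as in Lemma 2, take $b=c_0h^sv$. Then
$$|G(u,v)|=|Q(u,v)|\le\frac{\theta\,G(u)^{1/2}\Lambda^{1/2}}{c_0h^s}\le\frac{\theta}{2c_0h^{s+1/2}}\{G(u)+h\Lambda\}.$$
If $\theta\le2c_0\epsilon\rho$, then (3) shows that (6) holds. For $R=\Omega$ we have $Q=G$, so Lemma 2 and (12) give $c\rho^2\Lambda<\theta^2\Lambda$. In either case $\theta\ge c\rho$.

For a likelihood ratio test, the same argument applies with $G$ the projection on the model space and $G^0$ the projection on its subspace of functions vanishing on $R$. ∎

## 6. Proof of Theorem 2

Let $P$ be the projection on the cut spline space. Let $P_R$ be the projection on the part removed by $\Pi_R$, of rank $D_R\le Ck^d$. By (4),
$$\log O_R=\frac{n}{2(n+1)}\|P_RY\|^2+\text{constant},$$
where the constant can be set freely through $\kappa_R$.

Call a cube a boundary cube if it shares a grid point with $R$ but is not contained in $R$. The boundary cubes have total volume at most $2dh$. If $\beta=0$ on $R$, a Taylor expansion at an interior point of $R$ gives $|\beta|\le Ch^s$ on each of them. For $s=0$ this bound is immediate. Hence $\|P_R\beta\|\le Ch^{s+1/2}$.

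For general $\beta\in\mathcal H^s$, write
$$\langle\beta,1_R\rangle=\langle P_R\beta,1_R\rangle+\langle\beta-P\beta,1_R\rangle.$$
The residual $\beta-P\beta$ sums to zero on each cube inside $R$. By Taylor approximation, its norm over the boundary cubes is at most $Ch^{s+1/2}$. So under (R2), $\|P_R\beta\|\ge\theta-Ch^{s+1/2}$.

If $k=m$, there are no boundary cubes and both error terms vanish. If $k<m$, then $2k>n^{2/(4s+2+d)}$, and so $h^{s+1/2}\le C\rho$. In both cases, $\lambda=n^{1/2}\|P_R\beta\|$ satisfies
$$\lambda\le Ck^{d/4}\ \text{ under (R1)},\qquad \lambda\ge n^{1/2}\theta-Ck^{d/4}\ \text{ under (R2)}.$$

Write $\|P_RY\|^2=\|P_R\xi\|^2+2\lambda Z+\lambda^2$ with $Z\sim N(0,1)$, and put $x=\log(4/\alpha)$. Laurent and Massart (2000, Lemma 1) give $P\{|\chi^2_D-D|>2\sqrt{Dx}+2x\}\le2e^{-x}$. Also $P(Z^2>2x)\le2e^{-x}$. With probability at least $1-\alpha$, therefore,
$$\lambda^2/2-Ck^{d/2}x\le\|P_RY\|^2-D_R\le3\lambda^2/2+Ck^{d/2}x.$$
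Take $\theta$ to be a large multiple of $\rho x^{1/2}$. The lower bound under (R2) then exceeds the upper bound under (R1) by at least 9. The corresponding gap in $\log O_R$ is at least $3>2\log3$. Choose $\kappa_R$ to centre this gap at zero. ∎

## 7. Proof of Proposition 1

We first make the coarse resolutions negligible, and then use the random-sign argument of Ingster and Suslina (2003).

Let $\ell$ be the largest power of two not exceeding $\min\{m,c_2(n/\log n)^{1/(d+2)}\}$, for a small constant $c_2$. If this minimum is below 8, (2) suffices. So assume $\ell\ge8$, and suppose that $\theta\le c_3\ell^{d/4}n^{-1/2}$ for a small constant $c_3$.

Take $R=\{z_1\le1/2\}$. Fix a smooth $b$ that vanishes on $R$, equals $c_4z_1$ for $z_1\ge3/4$, and satisfies $2b\in\mathcal H^s$, where $c_4=c_4(d,s)>0$. Fix a smooth $g\ge0$ that is supported in $R$ and equals 4 for $z_1\le1/4$. Then $b$ falls under (R1). For small $c_3$, the function $b+\theta g$ lies in $\mathcal H^s$ and falls under (R2).

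Let $e^{F^+}$ be the contribution to $e^F$ from resolutions at least $\ell$. Let $P_\ell$ be the projection on piecewise constant functions at resolution $\ell$. A model with projection $P'$ has marginal likelihood
$$(1+n)^{-\operatorname{rank}(P')/2}\exp\Big\{\frac n{2(n+1)}\|P'Y\|^2\Big\}.$$
Every coarser model has $P'\preceq P_{\ell/2}$. The full model at resolution $\ell$ has prior probability $\{(1+\log_2m)(1+\ell^d)\}^{-1}$. It follows that $F\le F^++\log2$ whenever
$$\|(P_\ell-P_{\ell/2})Y\|^2\ge C\ell^d\log n.$$

On $\{z_1\ge3/4\}$, the function $(P_\ell-P_{\ell/2})\beta$ equals $\pm c_4/(2\ell)$ under both truths. Its norm is therefore at least $c_4/(4\ell)$. Since $n/\ell^2\ge c_2^{-(d+2)}\ell^d\log n$, projecting $Y$ on this function shows that the displayed event has probability at least $0.9$ when $c_2$ is small. As $F^+\le F$, the test $F^+>t_R$ rejects with probability at most $0.1$ under $b$, and at least $0.8$ under $b+\theta g$.

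This test is invariant under changing the sign of $Y$ on any resolution-$\ell$ cube $A\subset R$. Its power is thus unchanged if $g$ receives independent random signs on those cubes. The likelihood ratio of the resulting mixture to $P_b$ has second moment
$$\prod_A\cosh(n\theta^2\|g1_A\|^2)\le\exp(Cn^2\theta^4\ell^{-d})\le\exp(Cc_3^4).$$
For small $c_3$ the total variation distance is below $0.7$, a contradiction. ∎

## 8. Proof of Theorem 3

Factor $\mathcal L=\mathcal L_R\mathcal L_{R^c}$ according to the observations inside and outside $R$. Put $A=\int\mathcal L_{R^c}\,d\Pi$ and $B=4|\mathcal B|\le4n^2$. Let $p_R$ be the posterior probability that $\beta=0$ on $R$.

With prior probability $1/B$, there is a last layer and it writes zero on $R$. With the same probability, the last layer writes a $N(0,1)$ constant on $R$. In both cases the function underneath has law $\Pi$, because the number of layers is geometric. Therefore
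$$\int_{\{\beta|_R=0\}}\mathcal L\,d\Pi\ge\frac AB,\qquad \int\mathcal L\,d\Pi\ge\frac AB(1+n|R|)^{-1/2}\exp\Big\{\frac{n|R|Z_R^2}{2(1+n|R|)}\Big\}. \tag{13}$$
The first integral is also at most $A$. Choose the prior odds so that $O_R=\alpha/(3Bp_R)$.

Under the local null, each $\mathcal L_R(\beta)$ has mean 1 and is independent of $Y|_{R^c}$. This is the conditioning argument behind split likelihood ratios (Wasserman, Ramdas and Balakrishnan, 2020). It gives $E(\int\mathcal L\,d\Pi\mid Y|_{R^c})=A$. By (13), $E(1/p_R)\le B$, and Markov's inequality proves (R1).

Since $n|R|\ge2$, the second bound in (13) gives
$$1/p_R\ge B^{-1}(1+n)^{-1/2}e^{Z_R^2/3}.$$
Thus $O_R\ge3$ whenever $Z_R^2\ge3\log\{9B^2(1+n)^{1/2}/\alpha\}$. Under (R2), $Z_R$ is normal with variance 1 and absolute mean at least $n^{1/2}\theta$. A Gaussian tail bound completes the proof. ∎
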